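# The Generalization Transition of the Periodic Quantum Perceptron at Every Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica theory and numerics indicate that a quantum perceptron with square-wave readout learns through a first-order transition when its frequency $\lambda$ exceeds about $1.944$. We prove that the model itself, with spherical weights and binary inputs, has a sharp critical frequency $\lambda_c\in[1.9,2)$. The generalization error is continuous in the load for every $\lambda\le\lambda_c$ and jumps for every $\lambda>\lambda_c$. We then let the frequency diverge with the dimension $N$ at an arbitrary rate. The transition becomes all-or-nothing, and we locate it to within $o(N)$ examples. The threshold follows the replica prediction for $\lambda\ll\sqrt N$. At higher frequencies the gate angles alias, the prediction fails, and the number of examples per weight saturates at $\frac12\log_2N+\log_2\log_2N+O(1)$.

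## I. Introduction

Parametrized quantum circuits respond periodically to their rotation angles [2]. Benatti, Gharahi, Gramegna, Mancini and Parisi [1] studied the effect of this periodicity on learning in a perceptron with square-wave readout. Their Theorem 1 is conditional: if the replica-symmetric (RS) potential has exactly two global maxima at some load, both nondegenerate, then the RS solution has a first-order transition there. Coexistence and the critical frequency $\lambda_c\simeq1.944$ are found numerically. The transition load at large $\lambda$ is obtained by a boundary-layer calculation, after taking $N\to\infty$.

Discontinuous learning is classical for Ising weights and for non-monotonic activations [3,4]. Barbier et al. [5] proved the RS formula for generalized linear models with product priors, which leaves open whether a given potential has a transition. The square-wave perceptron with binary weights is analyzed in [6]. Upper bounds on the number of samples are known for cosine neurons [7] and for periodic one-bit quantizers [8] with Gaussian inputs. All-or-nothing transitions have been established for sparse discrete teachers [9,10].

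We show that (i) the model has a first-order transition if and only if $\lambda>\lambda_c$, with no coexistence or nondegeneracy assumption; (ii) $1.9\le\lambda_c<2$, and the transition is unique for large $\lambda$; (iii) for any diverging frequency $\lambda_N$, the error falls from $1/2$ to $0$ within $o(N)$ examples of an explicit threshold; (iv) this threshold leaves the RS coexistence line at $\lambda\asymp\sqrt N$, where individual gate angles become of order one.

## II. Model

In the circuit of [1], an input $\mathbf x\in\{\pm1\}^N$ is stored in $N$ qubits, and qubit $j$ rotates a readout qubit by $\omega_jx_j$. The gate angles are

$$\boldsymbol\omega=\gamma\mathbf w,\qquad \gamma=\lambda/\sqrt N,\qquad \|\mathbf w\|^2=N .$$

The readout has expectation $\sin(\boldsymbol\omega\cdot\mathbf x)$. The predicted label is $\varsigma(\boldsymbol\omega\cdot\mathbf x)$, where $\varsigma(u)=\operatorname{sgn}\sin u$.

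## III. Teacher-student setting

A teacher $\mathbf w^*$ is drawn from the uniform measure $\mu$ on the sphere. It assigns labels $\boldsymbol\xi$ to $P=\alpha N$ independent uniform inputs $X=(\mathbf x^1,\dots,\mathbf x^P)$. The version space $\mathcal V$ consists of the weights that reproduce all labels. Its volume is $V_N=\mu(\mathcal V)=p(\boldsymbol\xi\mid X)$, and $\phi(\alpha,\lambda)=\lim N^{-1}\mathbb E\ln V_N$.

A Gibbs student $\mathbf w$ is a uniform sample from $\mathcal V$. Its overlap is $r_N=\mathbf w\cdot\mathbf w^*/N$, and its generalization error is $(1-\mathcal C)/2$, where

$$\mathcal C=\mathcal C(\boldsymbol\omega,\boldsymbol\omega^*)=\mathbb E_{\mathbf x}\,\varsigma(\boldsymbol\omega\cdot\mathbf x)\,\varsigma(\boldsymbol\omega^*\cdot\mathbf x).$$

Given the data, teacher and student are independent and identically distributed (the Nishimori identity). In particular the student has marginal law $\mu$.

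## IV. Replica-symmetric solution

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. Let $H_2$ be the binary entropy in nats. Put

$$m(\theta,s)=\mathbb E\,\varsigma(\theta+\sqrt sZ)=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{\sin k\theta}{k}e^{-k^2s/2}.\tag{1}$$

For $0\le r<1$ set $x=\lambda^2r$ and $s=\lambda^2(1-r)$, and let $\mathbb E_x$ average over $\theta\sim\mathcal N(0,x)$. The potential of [1] is $\mathcal F_\lambda(r;\alpha)=-\mathcal E(r)-\alpha S_\lambda(r)$, with

$$\mathcal E(r)=-\tfrac12[\ln(1-r)+r],\qquad S_\lambda(r)=\mathbb E_xH_2\big(\tfrac{1+m}2\big).$$

The predicted error is $\varepsilon_\lambda(r)=\frac12(1-\mathbb E_xm^2)$.

Let $C_H=\int_{\mathbb R}H_2(\Phi(t))\,dt\simeq1.8064$. For large $\Lambda$, let $\alpha_*(\Lambda)$ be the larger root of

$$\alpha\ln2=\Sigma_\Lambda(\alpha),\qquad \Sigma_\Lambda(\alpha)=\ln\frac{\alpha C_H\Lambda}{\pi}+\frac12 .$$

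The large-frequency coexistence line predicted in [1] is $\alpha_*(\lambda)$.

## V. Results

*Sharp critical frequency.*—We first fix $\lambda$ and $\alpha>0$ and let $N\to\infty$.

**Theorem 1.** *There is $\lambda_c\in[1.9,2)$ with the following properties.*

*(a) For every $\lambda>0$, $\phi=\max_r\mathcal F_\lambda$. The set $\mathcal A_\lambda$ of loads with more than one maximizer is finite. At all other loads, the overlap and error of a Gibbs student converge in probability to the maximizer $r_\star$ and to $\varepsilon_\lambda(r_\star)$.*

*(b) If $\lambda\le\lambda_c$, then $\mathcal A_\lambda$ is empty and $r_\star$ and $\partial_\alpha\phi$ are continuous in $\alpha$. They are real analytic if $\lambda<\lambda_c$.*

*(c) If $\lambda>\lambda_c$, then $\mathcal A_\lambda$ is nonempty. At each of its points the overlap jumps from some $r_-$ to some $r_+>r_-$, the error jumps down, and $\partial_\alpha\phi$ jumps by $S_\lambda(r_-)-S_\lambda(r_+)>0$.*

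*(d) For all sufficiently large $\lambda$, $\mathcal A_\lambda$ is a single load $\alpha_{\rm eq}(\lambda)$, with exactly two maximizers, both nondegenerate. Moreover $\alpha_{\rm eq}(\lambda)-\alpha_*(\lambda)\to0$ as $\lambda\to\infty$.*

The limits in (a) follow from [5] by standard arguments (Appendix A). The main new step is a single-crossing property of the Fisher information of the smoothed square wave. It implies that an unstable stationary point, once present, persists at all higher frequencies (Appendix B).

*All-or-nothing learning.*—Let $h_\gamma$ be the differential entropy of $\gamma Z$ modulo $\pi$, and define the effective frequency

$$\Lambda=\sqrt{\frac N{2\pi e}}\;e^{h_\gamma}.$$

**Theorem 2.** *Let $N\to\infty$ and $\lambda=\lambda_N\to\infty$, at any rate. Write $\alpha_*=\alpha_*(\Lambda)$, fix $\eta>0$, and let $\alpha$ depend on $N$.*

*(a) If $\alpha_*/2\le\alpha\le\alpha_*^2$, then $N^{-1}\ln V_N+\min\{\alpha\ln2,\Sigma_\Lambda(\alpha)\}\to0$ in probability.*

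*(b) If $\alpha\le\alpha_*-\eta$, every predictor has expected error at least $1/2-o(1)$.*

*(c) If $\alpha\ge\alpha_*+\eta$, the expected error of a Gibbs student tends to $0$. If also $\alpha\le\alpha_*^2$, its error is at most $C/\alpha$ with probability tending to one, for an absolute constant $C$.*

The proof is in Appendix C.

*Saturation of the threshold.*—For $\lambda\ll\sqrt N$ we have $\Lambda/\lambda\to1$, so the RS line is correct to $o(1)$. Wrapping strictly lowers entropy, so at fixed $\gamma>0$ the true threshold lies below that line by $\log_2(\lambda/\Lambda)+o(1)$, a positive amount. For $\lambda\gg\sqrt N$ we have $h_\gamma\to\ln\pi$, and

$$\alpha_*=\frac12\log_2N+\log_2\log_2N+\log_2\frac{C_H}{\sqrt{8\pi}}+o(1),$$

however large $\lambda$ is. The reason is that, up to a global sign, binary inputs see each gate angle only modulo $\pi$.

## VI. Discussions

The first-order transition predicted in [1] occurs in the model itself, on exactly a half-line of frequencies. Its statistical cost grows logarithmically with the frequency until the gate angles wrap around, and then stops growing.

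We have not shown that the jump is unique for $\lambda$ near $\lambda_c$, and we certify only the first decimal of $\lambda_c$. Our results concern information and do not address efficient algorithms or shot noise.

## Appendix A: Exactness of the RS solution

Here we derive the limits in Theorem 1(a) from the replica formula of Barbier et al. We use the following case of [5, Theorem 1], which allows independent standardized input entries with bounded third moments and noiseless discrete outputs.

*Let $\mathbf g\sim\mathcal N(0,I_N)$ and $y^i=\chi(\mathbf g\cdot\mathbf x^i/\sqrt N,A^i)$, with uniform binary inputs and i.i.d. auxiliary variables $A^i$. Suppose that $\chi$ takes finitely many values and that each $\chi(\cdot,a)$ is continuous almost everywhere. If $P/N\to\alpha>0$, then*

$$\frac1NI(\mathbf g;\mathbf y\mid X)\to\min_{0\le r<1}[\mathcal E(r)+\alpha S_\chi(r)],\tag{A1}$$

*where $S_\chi(r)=I\big(Z;\chi(\sqrt r\,Z'+\sqrt{1-r}\,Z,A)\mid Z'\big)$ and $Z'$ is an independent copy of $Z$.*

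We also use a coupling inequality. For finite-valued $\mathbf y,\mathbf y'$ and any variable $\mathcal G$, factoring $p(\mathbf y,\mathbf y'\mid\mathcal G)$ in both orders gives

$$\mathbb E\,|\ln p(\mathbf y\mid\mathcal G)-\ln p(\mathbf y'\mid\mathcal G)|\le H(\mathbf y\mid\mathbf y',\mathcal G)+H(\mathbf y'\mid\mathbf y,\mathcal G).\tag{A2}$$

For binary strings the right side is at most $2\sum_i\mathbb EH_2(\mathbb P(y^i\ne y'^i\mid\mathcal G_i))$, for any functions $\mathcal G_i$ of $\mathcal G$.

**Proposition 1.** *We have $\phi=\max_r\mathcal F_\lambda$. If the maximizer is unique, then $r_N\to r_\star$ and $(1-\mathcal C)/2\to\varepsilon_\lambda(r_\star)$ in probability.*

*Proof.* Take $\mathbf w^*=\sqrt N\mathbf g/\|\mathbf g\|$. The field $\mathbf g\cdot\mathbf x/\sqrt N$ is standard normal, so replacing $\mathbf g$ by $\mathbf w^*$ changes each output with probability $o(1)$. By (A2) and Fano's inequality, $H(\mathbf y\mid X)$ and $H(\mathbf y\mid X,\mathbf g)$ change by $o(N)$. Thus (A1) holds for the spherical prior, which gives $\phi$.

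For the overlap we add weak observations, following the side-information method of [5]. Let $f:\mathbb R\to[-1,1]$ be continuous almost everywhere. A *probe* is an example with a random binary label of mean $\delta f(\mathbf w^*\cdot\mathbf x/\sqrt N)$, where $0<\delta<1$. With $\alpha N$ ordinary examples and $\beta N$ probes, the information per weight tends to

$$\iota(\alpha,\beta)=\min_r[\mathcal E+\alpha S_\lambda+\beta S_f],$$

where $S_f$ is $S_\chi$ for the probe channel. To see this, apply (A1) to a channel that draws and reports the type of each example. The binomial fluctuations cost $O(\sqrt N)$.

Let $i(P,j)$ be the information added by one probe after $P$ ordinary examples and $j$ probes. It is nonincreasing in $j$. Hence

$$\liminf_N i(P,0)\ge\lim_{\beta\downarrow0}\frac{\iota(\alpha,\beta)-\iota(\alpha,0)}\beta=S_f(r_\star).$$

For $f=\varsigma(\lambda\,\cdot)$, probes are degraded ordinary examples, so $i(P,0)\le i(P-k,j)$ for $j\le k$. Averaging over $j<k=\lfloor\beta N\rfloor$ gives $\limsup i(P,0)\le S_f(r)$ for any maximizer $r$ at load $\alpha-\beta$. Letting $\beta\downarrow0$ gives $i(P,0)\to S_f(r_\star)$ for this $f$.

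Let $C_f(r)=\mathbb Ef(U)f(V)$ for standard normals with correlation $r$. Teacher and student both have law $\mu$, so their coordinates are $o(\sqrt N)$ with high probability and the central limit theorem applies to their fields. Expanding $H_2$ and using the Nishimori identity,

$$i(P,0)-S_f(r_\star)=\tfrac12\delta^2\,[C_f(r_\star)-\mathbb EC_f(r_N)]+O(\delta^4)+o(1).$$

Therefore $\limsup\mathbb EC_f(r_N)\le C_f(r_\star)$, with convergence to $C_f(r_\star)$ for the square wave.

By scaling and $L^2$ approximation, the inequality extends to Hermite polynomials: $\limsup\mathbb Er_N^k\le r_\star^k$ for all $k$. Every limit law of $r_N$ is thus supported in $[-r_\star,r_\star]$. For the square wave, $C_f=1-2\varepsilon_\lambda$ is a nonzero odd power series with nonnegative coefficients, so it is strictly increasing. The limit law must be the point mass at $r_\star$. The central limit theorem then gives the error. ∎

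## Appendix B: Structure of the reduced potential

Here we determine when $\mathcal F_\lambda$ has an unstable stationary point, and complete the proof of Theorem 1.

### 1. Stability criterion

Primes on functions of $\theta$ denote $\partial_\theta$. With $p_\pm=(1\pm m)/2$, put

$$I=\frac{m'^2}{1-m^2}=-\sum_\pm p_\pm(\ln p_\pm)'',\qquad B=\sum_\pm p_\pm[(\ln p_\pm)'']^2 .$$

Differentiating an average $\mathbb E_x$ in $r$ applies $\lambda^2(\frac12\partial_\theta^2-\partial_s)$ to the integrand. Since $\partial_sm=m''/2$, the operator in parentheses sends $H_2(p_+)$ to $-I/2$ and $I$ to $B$. The first identity gives the stationarity equation of [1],

$$\partial_r\mathcal F_\lambda=\tfrac12\lambda^2\,(\mathbb E_xI)\,(\alpha-\alpha_\lambda(r)),\qquad\alpha_\lambda(r)=\frac{x}{\lambda^2s\,\mathbb E_xI}.$$

The second gives

$$\lambda^{-2}\partial_r\ln\alpha_\lambda=G(x,s):=\frac1x+\frac1s-\frac{\mathbb E_xB}{\mathbb E_xI}.$$

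A stationary point is a nondegenerate maximum if $G>0$ and a strict minimum if $G<0$.

By symmetry we work on $[0,\pi/2]$. Let $\mathbb E_\infty$ be the uniform average there and $Q(s)=\mathbb E_\infty B/\mathbb E_\infty I$. Let $f_x$ be the density of $\mathbb E_x$ relative to $\mathbb E_\infty$. Jacobi's product formulas [12, Ch. 21] give

$$f_x=1+2\sum_{k\ge1}e^{-2k^2x}\cos2k\theta=f_x(0)\prod_{n\ge1}\Big(1-\frac{\sin^2\theta}{\cosh^2((2n-1)x)}\Big),\tag{B1}$$

$$m'=m'(0)\cos\theta\prod_{n\ge1}\Big(1-\frac{\sin^2\theta}{\cosh^2(2ns)}\Big).\tag{B2}$$

The triple product applied to $m'\propto\sum_{k\in\mathbb Z}(-1)^ke^{-(\theta-k\pi)^2/2s}$ gives, for $0\le\theta<\pi/2$,

$$\tau:=-\frac{m''}{m'}=\frac\theta s+\frac\pi s\sum_{j\ge1}\frac{\sinh(j\pi\theta/s)}{\sinh(j\pi^2/2s)}.\tag{B3}$$

In particular $\tau$ is convex, $\tau(0)=0$ and $\tau\ge\theta/s$.

Set $u=mm'/(1-m^2)\ge0$ and $\zeta=\tau-2u$. Direct differentiation gives $\rho:=B/I=I+\zeta^2$, $I'=-2I(\zeta+u)$ and $u'=I-u\zeta$. Consequently

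$$\tfrac12\rho'=\zeta(\tau'-3I)+u(2\zeta^2-I),\qquad 2B=I\tau'-(I\zeta)'.\tag{B4}$$

### 2. Single crossing

**Proposition 2.** *If $G(x,s)\le0$, then $G(\tilde x,s)<0$ for every $\tilde x>x$, and $Q(s)>1/x+1/s$.*

*Proof.* We claim that $\rho'>0$ wherever $\rho\ge1/s$.

We first compare with a single decision boundary. Let $I_0,u_0,\rho_0$ be the above quantities for the function $2\Phi(v)-1$, whose $\tau$ equals $v$. Then $\rho_0<1$, because $-(\ln\Phi)''\in(0,1)$. Also $I_0\le2/\pi$, because $(2\Phi(v)-1)^2\le1-e^{-v^2}$; to see this, enclose a square in a disc.

Write $p_+=\Phi(v)$. Half-lines maximize $\mathbb E[Z\mathbf 1_A(Z)]$ among sets of given Gaussian measure, so $\sqrt s\,p_+'\le\varphi(v)$, the gradient bound of [13]. It follows that

$$sI\le I_0(v)\le2/\pi,\qquad \sqrt s\,u\le u_0(v),\qquad v\le\theta/\sqrt s\le\sqrt s\,\tau .$$

If $\zeta\le0$, then $0\le-\sqrt s\,\zeta\le2u_0-v$, so $s\rho\le\rho_0<1$. At a point with $\rho\ge1/s$ we therefore have

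$$\zeta>0,\qquad \zeta^2\ge1/s-I\ge(\pi/2-1)I>I/2.\tag{B5}$$

By (B4), it remains to show that $k:=\tau'(\theta)\ge3I$ there. Write $\tau$ for $\tau(\theta)$. Convexity gives $\tau(\theta-y)\ge\tau-ky$ and $\tau/k\le\theta$. Hence

$$\frac m{m'}=\int_0^\theta\exp\Big(\int_{\theta-y}^\theta\tau(t)\,dt\Big)dy\ge\int_0^{\tau/k}\Big(1+\tau y-\frac{ky^2}2\Big)dy=\frac\tau k+\frac{\tau^3}{3k^2}.$$

Suppose $k<3I$. Since $u=Im/m'$, we get

$$\zeta<\frac\tau3-\frac{2\tau^3}{9k}\le\frac29\sqrt{k/2}.$$

Then $\zeta^2<2I/27$, contradicting (B5). The claim follows.

Now $\rho(0)<1/s$ and $\rho\to\infty$ at $\pi/2$. So for $c=1/x+1/s$, the function $B-cI$ changes sign exactly once, from negative to positive, at some $\theta_c$. We finish with the variation-diminishing argument of total positivity [11]. For $x<\tilde x\le\infty$, the ratio $f_{\tilde x}/f_x$ is strictly increasing in $\theta$, factor by factor in (B1). Thus

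$$\mathbb E_{\tilde x}(B-cI)>\frac{f_{\tilde x}(\theta_c)}{f_x(\theta_c)}\,\mathbb E_x(B-cI)\ge0 .$$

This gives both assertions. ∎

### 3. Enclosure of the critical frequency

Let $M=m(\pi/2,s)$, $b=\sqrt{1-M^2}$, $\kappa_0=\tau'(0)$ and $\kappa_1=-m''(\pi/2,s)/M$.

**Proposition 3.** *For all $s>0$,*

$$\frac{\kappa_1^2}{\kappa_0}\,\frac{1+b}{2b}\le Q(s)\le\frac12\Big(\kappa_0+\frac{\kappa_1}b\Big).\tag{B6}$$

*Moreover $G(x,s)>0$ if $s\le1/2$, or $x\le1/2$, or $x+s\le3.61$, whereas $G(9/4,7/4)<0$.*

*Proof.* By (B2), $\nu=-m'''/m'=-2\partial_s\ln m'$ is decreasing in $\theta$. Its running average $-m''/m=m^{-1}\int_0^\theta\nu m'$ therefore decreases from $\kappa_0$ to $\kappa_1$. Integrating $(m'^2)'$ from $\theta$ to $\pi/2$ gives

$$\kappa_1(M^2-m^2)\le m'^2\le\kappa_0(M^2-m^2).$$

Using $m$ as the integration variable, we obtain

$$\sqrt{\kappa_1}\le\frac{\mathbb E_\infty I}{1-b}\le\sqrt{\kappa_0},\qquad \mathbb E_\infty\frac1{1-m^2}\ge\frac1{b\sqrt{\kappa_0}},\qquad\mathbb E_\infty\frac{m^2}{1-m^2}\le\frac{1-b}{b\sqrt{\kappa_1}}.$$

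Since $I\zeta$ vanishes at both endpoints, (B4) gives $2\mathbb E_\infty B=\mathbb E_\infty[\tau'm'^2/(1-m^2)]$. So (B6) follows once we show

$$\kappa_1^2M^2\le\tau'm'^2\le\kappa_0m'^2+\kappa_1^2m^2.\tag{B7}$$

The middle expression equals $m''^2+\nu m'^2$. Its derivative is $\nu'm'^2\le0$ and its value at $\pi/2$ is $\kappa_1^2M^2$. This proves the left inequality.

For the right one, let $\tilde m(\theta)=m'(\pi/2-\theta)$. The classical expression of the Weierstrass function as a squared theta quotient [12, Ch. 21] reads $\tau'=\kappa_0+c\,(\tilde m/m')^2$, for a constant $c>0$. Indeed, for a suitable $c$ the two sides are elliptic functions with the same principal parts, and they agree at $0$. By (B2), $\tilde m/\sin\theta$ increases, while $m'/\cos\theta$ and hence $m/\sin\theta$ decrease. So $c\,\tilde m^2/m^2$ is at most its value $\kappa_1^2$ at $\pi/2$. This proves (B7).

We next show that

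$$Q(s)\le\frac1s+\frac1{3.61-s}\qquad(0<s<3.61).\tag{B8}$$

*The range $s\le0.8$.* The event $A=\{\varsigma(\pi/2+\sqrt sZ)=-1\}$ has probability $2\bar\Phi(t)$ for some $t\ge\pi/(2\sqrt s)>\sqrt3$. Thus $M=M_t:=1-4\bar\Phi(t)$. Comparing $A$ with $\{|Z|>t\}$,

$$-s\,m''(\pi/2)=2\mathbb E[(Z^2-1)\mathbf 1_A]\le4t\varphi(t).$$

Hence $s\kappa_1/b\le\Gamma(t):=4t\varphi(t)/\big(M_t\sqrt{1-M_t^2}\big)$. The function $\Gamma$ decreases for $t\ge\sqrt3$, since $\varphi/\bar\Phi\le t+1/t$ makes $t^2\varphi^2/\bar\Phi$ decreasing there. By (B3) and (B6),

$$sQ\le q_1(s):=\frac12\Big[1+\frac{\pi^2}s\sum_{j\ge1}\frac j{\sinh(j\pi^2/2s)}+\Gamma\Big(\frac\pi{2\sqrt s}\Big)\Big],$$

and $q_1$ is increasing. Evaluation gives

$$q_1(0.5)<0.997,\qquad q_1(0.7)<1.13<\tfrac{3.61}{3.11},\qquad q_1(0.8)<1.19<\tfrac{3.61}{2.91}.$$

These prove (B8) on $(0,0.5]$, $[0.5,0.7]$ and $[0.7,0.8]$ respectively.

*The range $s\ge0.8$.* With $\epsilon=e^{-4s}<0.05$, the series (1) gives

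$$\kappa_0\le1+8\epsilon,\qquad1-3\epsilon\le\kappa_1\le1-2\epsilon,\qquad1-\tfrac\epsilon3\le\tfrac\pi4e^{s/2}M\le1.\tag{B9}$$

Therefore

$$Q\le q_2(s):=\tfrac12+\tfrac12\big(1-\tfrac{16}{\pi^2}e^{-s}\big)^{-1/2}+3e^{-4s},$$

which is convex and decreasing. For $s\ge1.8$ we have $q_2<1.09<4/3.61$, which gives (B8).

On $[0.8,1.8]$, let $\Delta$ be the right side of (B8) minus $q_2$. On $[a,a+0.2]$ we have $\Delta''\le2a^{-3}+2(3.41-a)^{-3}$. So $\Delta$ lies below its chord by at most $\delta(a)=[a^{-3}+(3.41-a)^{-3}]/100$. The following values show that $\Delta>0$ throughout.

| $a$ | 0.8 | 1.0 | 1.2 | 1.4 | 1.6 | 1.8 |
|---|---|---|---|---|---|---|
| $\Delta(a)>$ | 0.024 | 0.041 | 0.024 | 0.010 | 0.007 | 0.021 |
| $\delta(a)<$ | 0.021 | 0.011 | 0.007 | 0.005 | 0.005 | |

This proves (B8). The same bounds give $Q<1/s$ for $s\le1/2$, and $Q<1/s+2$ for all $s$. Proposition 2 now yields the three cases in which $G>0$.

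*The unstable point.* At $s=7/4$, (B9) gives $\kappa_1^2/\kappa_0>0.987$ and $M>0.53$, so $(1+b)/2b>1.089$. At $x=9/4$ we have $|f_x-1|<0.0223$, so $\min f_x/\max f_x>0.956$. Therefore

$$\mathbb E_xB/\mathbb E_xI>0.987\cdot1.089\cdot0.956>1.027>\tfrac49+\tfrac47 .\qquad∎$$

### 4. Proof of Theorem 1

Define $\lambda_c^2=\inf\{x+s:G(x,s)\le0\}$. Proposition 3 and continuity give $1.9\le\lambda_c<2$.

For $\alpha>0$, maximizers of $\mathcal F_\lambda$ exist, lie in $(0,1)$, and solve $\alpha_\lambda(r)=\alpha$. They tend to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$. They increase with $\alpha$, because $S_\lambda$ is strictly decreasing. At any load, their one-sided limits are the smallest and largest maximizers $r_\mp$, and the one-sided derivatives of $\phi$ are $-S_\lambda(r_\mp)$.

(a) The function $\partial_r\alpha_\lambda$ is real analytic on $(0,1)$ and positive near both ends, so it has finitely many zeros. The intervals $(r_-,r_+)$ belonging to distinct loads in $\mathcal A_\lambda$ are disjoint, and each contains such a zero by Rolle's theorem. Thus $\mathcal A_\lambda$ is finite. Proposition 1 gives the rest.

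(b) For $\lambda<\lambda_c$ we have $\partial_r\alpha_\lambda>0$, so $r_\star=\alpha_\lambda^{-1}$ is analytic. At $\lambda_c$, continuity gives $\partial_r\alpha_\lambda\ge0$. There are finitely many zeros, so the inverse is still continuous.

(c) For $\lambda>\lambda_c$, Proposition 2 provides an $r_0$ with $G<0$. This point is never a maximizer. Consider the set of loads with a maximizer below $r_0$ and the set with one above $r_0$. Both are nonempty and closed in $(0,\infty)$, and they cover it, so they intersect. The jumps follow from the strict monotonicity of $S_\lambda$ and $\varepsilon_\lambda$.

(d) Let $D=\ln2-S_\lambda$. Comparing a maximizer $r$ with $0$ and with any $r'>r$ gives

$$\mathcal E(r)/D(r)\le\mathcal E(r')/D(r').\tag{B10}$$

Let $\bar D(s)=\ln2-\mathbb E_\infty H_2(p_+)$, a strictly decreasing function. At the point $r'$ where $s=1/4$, the ratio in (B10) is $(1+o(1))\ln\lambda/\bar D(1/4)$ as $\lambda\to\infty$. Now take any $r$ with $x,s>1/2$.

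- If $s\le6\ln\lambda$, then $f_x\to1$ uniformly, and the ratio is at least $(1-o(1))\ln\lambda/\bar D(1/2)$.
- If $s>6\ln\lambda$, then $D\le M^2\le2e^{-s}$ and $\mathcal E\ge r^2/4$, so the ratio is at least $\lambda^2/32$.

Both cases violate (B10) for large $\lambda$. All maximizers therefore lie in $\{x\le1/2\}$ or $\{s\le1/2\}$. On each of these intervals $G>0$, so there is exactly one jump, between two nondegenerate maxima.

The error is $1/2-o(1)$ on the first interval and bounded away from $1/2$ on the second. Suppose $|\alpha_{\rm eq}(\lambda_k)-\alpha_*(\lambda_k)|\ge2\eta$ along some $\lambda_k\to\infty$. Take the load between them at distance $\eta$ from $\alpha_*(\lambda_k)$. For $N_k$ growing fast enough, part (a) then contradicts Theorem 2, which is proved independently below. ∎

## Appendix C: Diverging frequency

Here we prove Theorem 2. We compute the volume of the version space near the teacher by reduction to a threshold model, and bound the rest by a first moment, as in [8,10].

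Put $\ell=\min(\lambda,\sqrt N)\to\infty$. The letters $c,C$ denote positive absolute constants, "whp" means with probability tending to one, and $\|\cdot\|_\pi$ is the Euclidean distance to the lattice of vectors with coordinates in $\pi\mathbb Z$.

A normal law of standard deviation $a$, wrapped modulo $\pi$, has density at most $1/\pi+1/(a\sqrt{2\pi})\le\max(1,1/a)$. Hence $c\ell\le\Lambda\le\ell$, so that

$$\alpha_*\sim\log_2\ell,\qquad\Sigma:=\Sigma_\Lambda(\alpha)=\ln(\alpha\ell)+O(1).$$

Until the last paragraph we assume $\alpha_*/2\le\alpha\le\alpha_*^2$.

### 1. Correlation of generic classifiers

Under $\mu$, any $N-2$ coordinates are uniform in a ball of radius $\sqrt N$. By Stirling's formula their density is at most $C\sqrt N$ times the standard Gaussian density. For a set $J$ of $n\le N-2$ coordinates, an integer $k\ne0$ and any center $\mathbf y$, it follows that

$$\mu(\|k\boldsymbol\omega_J-\mathbf y\|_\pi\le\varrho)\le C\sqrt N\big(5\varrho\sqrt{N/n}\,/\ell\big)^n.\tag{C1}$$

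In particular, for $\varrho\ge1/\ell$,

$$\mu(\|k\boldsymbol\omega-\mathbf y\|_\pi\le\varrho)\le(C\varrho/\ell)^N.\tag{C2}$$

From now on $J$ consists of the first $\lceil N/\ell\rceil$ coordinates. Call $\boldsymbol\omega$ *generic* if $\|k\boldsymbol\omega_J\|_\pi\ge\ell^{1/4}$ for all integers $1\le k\le\ell$. By (C1), $\boldsymbol\omega$ is generic with probability at least $1-1/N$ for large $N$, and so is any independent translate of it.

The characteristic function of the inputs satisfies

$$\Pi(\boldsymbol\delta):=\mathbb Ee^{\mathrm i\boldsymbol\delta\cdot\mathbf x}=\prod_j\cos\delta_j,\qquad|\Pi(\boldsymbol\delta)|\le e^{-\|\boldsymbol\delta\|_\pi^2/2}.$$

The Erdős–Turán inequality [14] bounds the discrepancy over arcs of a law $\nu$ on the circle by $C(K^{-1}+\sum_{k=1}^K|\hat\nu(k)|/k)$. For generic $\boldsymbol\omega$, the law of $\boldsymbol\omega\cdot\mathbf x$ modulo $2\pi$ therefore has discrepancy at most $C/\ell$, even conditionally on $\mathbf x_{J^c}$.

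Let $K=\lfloor\ell^{1/8}\rfloor$. Call a pair of odd integers $(a,b)$ *resonant* if $|a|,|b|\le K$ and $\|a\boldsymbol\omega+b\boldsymbol\omega^*\|_\pi\le\ln\ell$. Put $d=\min_\pm\|\boldsymbol\omega\pm\boldsymbol\omega^*\|_\pi$.

**Proposition 4.** *Let $\boldsymbol\omega,\boldsymbol\omega^*$ be generic and $\epsilon_\ell=C\ell^{-1/16}$. If no pair is resonant, then $|\mathcal C|\le\epsilon_\ell$. In all cases,*

$$c\min(1,d)-\epsilon_\ell\le1-|\mathcal C|\le Cd+\epsilon_\ell.\tag{C3}$$

*Proof.* Replace $\varsigma$ by its Fejér mean of order $K$. This is bounded by one, has coefficients $c_a=2(1-|a|/K)_+/(\mathrm i\pi a)$ for odd $a$, and differs from $\varsigma(u)$ by at most $C/(K\|u\|_\pi)$. The discrepancy bound gives

$$\mathcal C=\sum_{a,b\text{ odd}}c_ac_b\,\Pi(a\boldsymbol\omega+b\boldsymbol\omega^*)+O(K^{-1/2}).$$

The nonresonant terms have absolute sum $O(K^2e^{-(\ln\ell)^2/2})$, which proves the first assertion.

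Two resonant pairs satisfy $\|(ab'-a'b)\boldsymbol\omega\|_\pi\le2K\ln\ell<\ell^{1/4}$ and $|ab'-a'b|\le\ell$. Genericity forces $ab'=a'b$. So all resonant pairs are odd multiples of one primitive pair $(a_0,b_0)$.

If $|a_0b_0|\ge3$, then $|\mathcal C|\le1/3+\epsilon_\ell$. Otherwise let $\boldsymbol\delta$ be the shortest representative of $a_0\boldsymbol\omega+b_0\boldsymbol\omega^*$ modulo $\pi$. Changing representative multiplies all $\Pi(k\boldsymbol\delta)$ with $k$ odd by a common sign. Hence

$$|\mathcal C|=\frac8{\pi^2}\Big|\sum_{k\ge1\text{ odd}}\frac{\Pi(k\boldsymbol\delta)}{k^2}\Big|+O(K^{-1/2}).$$

Here $\|\boldsymbol\delta\|\ge d$. If $d\le1$, this case must occur, with $\|\boldsymbol\delta\|=d$.

The weights $8/(\pi k)^2$ sum to one. For the lower bound in (C3), use the term $k=1$ when $\|\boldsymbol\delta\|\ge1$. Otherwise use the terms $k\le1/\|\boldsymbol\delta\|$, for which $1-|\Pi(k\boldsymbol\delta)|\ge k^2\|\boldsymbol\delta\|^2/3$. The upper bound is trivial for $d>1$, and otherwise follows from $1-\Pi(k\boldsymbol\delta)\le\min(2,k^2d^2/2)$. ∎

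### 2. Volume near the teacher

**Proposition 5.** *For fixed $R,\epsilon>0$, whp*

$$V_N\ge e^{-N(\Sigma+\epsilon)},\qquad\mu(\mathcal V\cap\{d\le R/\alpha\})\le e^{-N(\Sigma-\epsilon)}.$$

*Proof.* Fix a large $L\ge R$ and put $\sigma=L/\alpha$. We reveal a noisy copy of the gate angles,

$$\mathbf Y=\boldsymbol\omega^*-\sigma\mathbf Z/\sqrt N\pmod\pi,\qquad\mathbf Y\in[0,\pi)^N,$$

where $\mathbf Z\sim\mathcal N(0,I_N)$ is independent of everything else.

*Step 1: the law of $\mathbf Y$.* Let $f$ be the density of $\gamma Z$ modulo $\pi$, and $U(t)=-\ln f(\gamma t)$. The function $e^{t^2/2}f(\gamma t)$ is log-convex, so $U''\le1$. The Fourier coefficients of $f$ are positive, so $U$ is minimal at $0$. Together these give

$$U'(t)^2\le2(U(t)-U(0))\le t^2.$$

Write $\mathbf w^*=\sqrt N\mathbf g^*/\|\mathbf g^*\|$ with $\mathbf g^*$ standard Gaussian. The sum $\sum_jU(g_j^*)$ has mean $Nh_\gamma$, and variance at most $N$ by the Gaussian Poincaré inequality. Also $\mathbb E\|\mathbf w^*-\mathbf g^*\|^2\le2$ and $\mathbf Y\equiv\gamma(\mathbf w^*-\sigma\mathbf Z/\lambda)$. The bound on $U'$ gives

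$$\mathbb E\Big|\sum_j\ln f(Y_j)+Nh_\gamma\Big|\le C(\sqrt N+N\sigma/\lambda)\le CN/\ell.\tag{C4}$$

The same bound holds for $\sum_{j\ge3}(\ln f(\omega_j^*)+h_\gamma)$.

Let $\mathsf h$ denote differential entropy modulo $\pi$. By (C4), $\mathsf h(\mathbf Y)\le Nh_\gamma+CN/\ell$. The density comparison preceding (C1) gives

$$\mathsf h(\mathbf Y\mid Z_3,\dots,Z_N)\ge\mathsf h(\omega^*_3,\dots,\omega^*_N)+2\ln(\sigma/\sqrt N)\ge Nh_\gamma-CN/\ell .$$

So both $I(\mathbf Z_{J^c};\mathbf Y)$ and $D(p_{\mathbf Y}\|f^{\otimes N})$ are at most $CN/\ell$. Since $\mathbb E_p|\ln(p/q)|\le D(p\|q)+2$, we conclude that

$$\mathbb E\,|\ln p(\mathbf Y)+Nh_\gamma|=o(N).\tag{C5}$$

*Step 2: decoupling.* Let $n=N-|J|$. Talagrand's inequality [15] bounds the squared quadratic transport distance to the standard Gaussian by twice the relative entropy. Apply it conditionally on $\mathbf Y$. We obtain $\mathbf g\sim\mathcal N(0,I_n)$, independent of $(\mathbf Y,X)$, with

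$$\mathbb E\|\mathbf Z_{J^c}-\mathbf g\|^2\le CN/\ell.$$

Next apply the randomized quantile transform to $\mathbf Y\cdot\mathbf x^i$ modulo $2\pi$, conditionally on $(\mathbf Y,\mathbf x^i_{J^c})$. This gives independent uniform phases $u^i$, independent of $(\mathbf Y,X_{J^c})$. When $\mathbf Y$ is generic, each $u^i$ lies within $C/\ell$ of $\mathbf Y\cdot\mathbf x^i$ on the circle. Define

$$y^i=\varsigma(u^i+\sigma h^i),\qquad h^i=\mathbf g\cdot\mathbf x^i_{J^c}/\sqrt n .$$

The variables $\mathbf g$, $X_{J^c}$ and $\mathbf u$ are independent.

Up to one sign common to all examples, $\xi^i=\varsigma(\mathbf Y\cdot\mathbf x^i+\sigma\mathbf Z\cdot\mathbf x^i/\sqrt N)$. The two phases differ by $O(\ell^{-1/2})$ in $L^2$, and one of them is uniform. The labels therefore differ with probability $O(\ell^{-1/3})$.

Let $\pm\boldsymbol\xi$ denote the unordered pair $\{\boldsymbol\xi,-\boldsymbol\xi\}$. Applying (A2) with $\mathcal G=(X,\mathbf Y,\mathbf u)$ gives

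$$\mathbb E\,|\ln p(\pm\boldsymbol\xi\mid X,\mathbf Y)-\ln p(\mathbf y\mid X_{J^c},\mathbf u)|\le2PH_2(C\ell^{-1/3})+\ln2=o(N).\tag{C6}$$

*Step 3: the threshold model.* Write $u^i=\pi k^i+\sigma t^i$ with $k^i$ an integer and $|t^i|\le\pi/2\sigma$. The density of $t^i$ is $\sigma/\pi$. Fix a large $T$, and let $\hat t$ be $t$ rounded to the grid $T^{-2}\mathbb Z$. Put

$$\tilde y^i=\operatorname{sgn}(\hat t^i+h^i)\ \text{ if }|t^i|\le T,\qquad\tilde y^i=\operatorname{sgn}t^i\ \text{ otherwise}.$$

Given $u^i$, the probability that $\tilde y^i\ne(-1)^{k^i}y^i$ is at most $2T^{-2}$ in the first case, for large $N$, and at most $2\bar\Phi(|t^i|)$ in the second. Let $\Xi=-\ln p(\tilde{\mathbf y}\mid X_{J^c},\mathbf u)$. Since $P\sigma=LN$, (A2) shows that $\Xi$ differs from $-\ln p(\mathbf y\mid X_{J^c},\mathbf u)$ in $L^1$ by at most

$$\frac{4LN}\pi\Big[TH_2(2T^{-2})+\int_T^\infty H_2(2\bar\Phi(t))\,dt\Big].$$

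The bracket vanishes as $T\to\infty$.

The examples with $|t^i|\le T$ have asymptotic load $2TL/\pi$ and pass through a fixed channel with finite output $(\hat t,\tilde y)$. By (A1),

$$\frac{\mathbb E\,\Xi}N\to\min_r\Big[\mathcal E(r)+\frac L\pi\int_{-T}^T\mathbb EH_2\Big(\Phi\Big(\frac{\hat t+\sqrt rZ}{\sqrt{1-r}}\Big)\Big)dt\Big].$$

As $T\to\infty$, the integral tends to $C_H\sqrt{1-r}$, locally uniformly on $[0,1)$. With $v=\sqrt{1-r}$, the minimum tends to

$$E_L=\min_{0<v\le1}\Big[-\ln v-\frac{1-v^2}2+\frac{LC_H}\pi v\Big]=\ln\frac{LC_H}\pi+\frac12+O(L^{-2}).$$

We also need $\Xi$ to concentrate. Given $\mathbf g$, the examples are independent. Deleting one changes $\Xi$ by the conditional log-probability of one binary label, whose second moment is at most $2$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(\Xi\mid\mathbf g)\le2P=o(N^2)$.

The function $F(\mathbf g)=\mathbb E[\Xi\mid\mathbf g]$ is symmetric in the coordinates. Take an independent copy of $\mathbf g$ and rearrange it to have the same ranks as $\mathbf g$. The resulting vector $\mathbf g'$ is standard Gaussian, and $\mathbb E\|\mathbf g-\mathbf g'\|^2=o(N)$ by convergence of empirical laws in quadratic transport distance. Replacing $\mathbf g$ by $\mathbf g'$ changes each label with $|t^i|\le T$ with probability $o(1)$, and no other label. By (A2), $\mathbb E|F(\mathbf g)-F(\mathbf g')|=o(N)$. These two values are i.i.d., so $\mathbb E|\Xi-\mathbb E\Xi|=o(N)$.

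Letting $T\to\infty$ and using (C6), we obtain

$$-N^{-1}\ln p(\pm\boldsymbol\xi\mid X,\mathbf Y)\to E_L\quad\text{in probability}.\tag{C7}$$

*Step 4: removing $\mathbf Y$.* Let $\mathsf k$ be the density of $\sigma\mathbf Z/\sqrt N$ modulo $\pi$. Let $\mathsf k_0=(N/2\pi\sigma^2)^{N/2}e^{-\|\mathbf Z\|^2/2}$ be the unwrapped density at the realized noise. The version space of $-\boldsymbol\xi$ is $-\mathcal V$, so

$$W:=\frac{p(\mathbf Y)\,p(\pm\boldsymbol\xi\mid X,\mathbf Y)}{\mathsf k_0}=\int_{\mathcal V\cup-\mathcal V}\frac{\mathsf k(\gamma\mathbf w-\mathbf Y)}{\mathsf k_0}\,d\mu(\mathbf w).$$

By (C5) and (C7), up to an error that vanishes in probability,

$$-N^{-1}\ln W=\ln(\Lambda/\sigma)+E_L=\Sigma+O(L^{-2}).$$

Whp the noise lies in $(-\pi/2,\pi/2)^N$. The expectation of $W$ over $\mathbf Z$, restricted to that event, is $2V_N$. By Markov's inequality, whp $V_N\ge W/N$.

If $\|\mathbf Z\|\le2\sqrt N$ and $\|\boldsymbol\omega-\boldsymbol\omega^*\|_\pi\le R/\alpha$, the integrand is at least $e^{-3NR/L}$. Students in $\mathcal V$ near $-\boldsymbol\omega^*$ correspond under reflection to students in $-\mathcal V$ near $\boldsymbol\omega^*$. Hence whp

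$$\mu(\mathcal V\cap\{d\le R/\alpha\})\le e^{3NR/L}W.$$

Taking $L$ large proves both bounds. ∎

### 3. Proof of Theorem 2

Whp the teacher is generic. A Gibbs student has law $\mu$, so whp nongeneric students make up a fraction $o(1)$ of $\mathcal V$. Fix a large integer $R$ and divide the generic students in $\mathcal V$ into

$$\mathcal V_0=\{\mathcal C\le\epsilon_\ell\},\qquad\mathcal V_1=\{\mathcal C>\epsilon_\ell,\ d>R/\alpha\},\qquad\mathcal V_2=\{\mathcal C>\epsilon_\ell,\ d\le R/\alpha\}.$$

Condition on a generic teacher. A given student belongs to $\mathcal V$ with probability $((1+\mathcal C)/2)^P$. Since $P\epsilon_\ell=o(N)$, we have $\mathbb E\mu(\mathcal V_0)\le2^{-P}e^{o(N)}$.

For $\mathcal V_1$, use Proposition 4 and (C2). A student with $d>1$ has a resonant pair, and there are $O(K^2)$ possible pairs. The other students lie in shells $j/\alpha<d\le(j+1)/\alpha$ with $j\ge R$. Thus

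$$\mathbb E\mu(\mathcal V_1)\le e^{o(N)}\Big[\Big(\frac{Ce^{-c\alpha}\ln\ell}\ell\Big)^N+\sum_{j\ge R}\Big(\frac{C(j+1)e^{-cj}}{\alpha\ell}\Big)^N\Big]\le e^{-N(\Sigma+2)}.$$

The last step holds for large $N$ when $R$ is a large absolute constant, because $\alpha\ge c\ln\ell$ and $\Sigma=\ln(\alpha\ell)+O(1)$.

Summing over label strings gives $\mathbb E[1/V_N]\le2^P$. Markov's inequality and Proposition 5 now show that, for each $\epsilon>0$, whp

$$\mu(\mathcal V_0)\le e^{-N(\alpha\ln2-\epsilon)},\qquad\mu(\mathcal V_1)\le e^{-N(\Sigma+1)},\qquad\mu(\mathcal V_2)\le e^{-N(\Sigma-\epsilon)},$$

$$V_N\ge e^{-N(\min\{\alpha\ln2,\,\Sigma\}+\epsilon)}.$$

This proves (a).

The function $\alpha\ln2-\Sigma_\Lambda(\alpha)$ has slope greater than $1/2$ in our range and vanishes at $\alpha_*$. If $\alpha\ge\alpha_*+\eta$, a Gibbs student therefore lies in $\mathcal V_2$ whp, and (C3) bounds its error by $C/\alpha$. If $\alpha\le\alpha_*-\eta$, it lies in $\mathcal V_0$ whp, so $\mathbb E\,\mathcal C\le o(1)$.

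Finally, let $\hat\xi$ be the posterior mean of a fresh label. The Nishimori identity gives $\mathbb E\,\mathcal C=\mathbb E\hat\xi^2$, and the best predictor has expected error $\frac12(1-\mathbb E|\hat\xi|)$. This proves (b) and (c) for $\alpha_*/2\le\alpha\le\alpha_*^2$. Since $\hat\xi$ is a martingale in $P$, the quantity $\mathbb E\hat\xi^2$ is nondecreasing in $P$. The statements on expected errors therefore extend to all smaller and all larger loads. ∎
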